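# Asymptotically Lossless 1-Bit Beam Combining for Many-User Millimeter-Wave Massive MIMO with Lens Antenna Array

Claude

*Autonomous unpublished manuscript*

**Abstract—** A lens antenna array followed by 1-bit phase shifters is an inexpensive front end, but it can neither weight the beams nor align their phases finely. One would expect it to lose a constant fraction of the received power unless the number of radio-frequency (RF) chains per user grows. We show that this is false when the number of users $K$ is large. We assume a linear array, an ideal analog network, known channels and a fixed number of paths per user. Let $\kappa=1$ for single-path users or 2-bit phase shifters, and $\kappa=2$ for multipath users with 1-bit phase shifters or switches. Then $(\kappa+o(1))K$ RF chains collect all but a fraction $K^{-1/2+o(1)}$ of every user's power, for arbitrary path directions, path gains and array size. Both $\kappa$ and the exponent $1/2$ are optimal in the worst case. With $\alpha K$ chains, $\alpha>\kappa$, and sufficiently separated users, the optimal worst-case fraction is $K^{-\alpha/(2\kappa)+o(1)}$. In contrast, with a bounded number of chains per user, a constant worst-case loss remains for beam selection, and also for finite-resolution networks without a lens in the large-array limit. The gain comes from coding across RF chains. The results are asymptotic, and their constants are large.

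**Index Terms—** Massive MIMO, lens antenna array, 1-bit phase shifters, power leakage, batch codes.

## I. Introduction

A lens antenna array focuses each propagation path on a few antenna ports, called beams, so that a base station can operate with few RF chains [2]. The focusing is imperfect. A path that falls between two beams leaks into many others, and its strongest beam may hold only about $4/\pi^2$ of its power.

Gao, Dai, Han, I and Wang [1] placed an *adaptive selecting network* of 1-bit phase shifters behind the lens and used it for channel estimation. They observed that the same network could act as an analog beamformer for data, and left its efficient design open [1, footnote 2]. They also mentioned switches as a cheaper substitute, at some loss in performance [1, footnote 3]. We ask how close this architecture can come to a fully digital array with about one RF chain per user.

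Earlier remedies for leakage and quantization either add hardware or accept a loss. Xie *et al.* [3] collect the leaked power by aligning each user's beams with continuously adjustable phases. Jiang, Zhou and Niu [4] combine beams after the lens with discrete weights. Without a lens, two RF chains per stream reproduce any digital beamformer if the phases have infinite resolution [5]. When the phases are rounded, the guarantee in [6] allows a constant rate gap per stream. Finer weights can also be obtained by using several fixed phase shifters on each link [7].

To our knowledge, no earlier result gives a vanishing loss with one fixed-resolution element per link and a bounded number of RF chains per user. Our contributions, for the ideal network of Section II and a fixed number of paths per user, are the following.

1) We construct a *coded* selecting network. With $(\kappa+o(1))K$ RF chains, it loses a fraction $K^{-1/2+o(1)}$ of each user's power, with no separation between paths or users. Switches attain the same bound as 1-bit phase shifters. At bounded signal-to-noise ratio (SNR), the fully digital uplink capacity region is attained within $o(1)$ bits per user.

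2) We prove a converse for all networks over these alphabets. It shows that $\kappa$ and the exponent $1/2$ are optimal in the worst case. For well-separated users, we determine the worst-case exponent at every ratio $\alpha>\kappa$ of chains to users.

3) We show that both parts of the architecture are needed. Beam selection has a constant worst-case loss at every fixed $\alpha$. So does any fixed-resolution network without a lens, when the array size tends to infinity first.

The construction uses the batch codes of Ishai *et al.* [8] and their composition principle. Its geometric ingredients are known: disjoint recovery sets from lines [9], and triangle-free line systems [10], [11]. An analog network adds signals in characteristic zero, so finite-field constructions such as the multiplicity codes of [12] do not apply. We therefore assemble a code over the integers with coefficients 0 and 1. The converse bounds the entropy of a sum of rows, an idea familiar from coin weighing [13], and applies it across the scales of the leakage pattern.

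Section II gives the model. Section III presents the design and its analysis. Section IV compares architectures, and Section V concludes.

*Notation:* $\log$ has base 2, $j^2=-1$, and $\mathbf e_k$ is a coordinate vector. $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $\mathbf P_{\mathbf F}$ is the orthogonal projector onto the column span of $\mathbf F$. $\mathsf H$ and $\mathsf I$ denote entropy and mutual information.

## II. System Model

### A. Beamspace channel

We use the model of [1]. An array of $N$ antennas serves $K\ge2$ users. The steering vector $\mathbf a(\psi)$ has entries $N^{-1/2}e^{-j2\pi\psi(t-(N-1)/2)}$ for $0\le t<N$. User $k$ has the channel

$$\mathbf h_k=\sum_{l=1}^{L}\beta_{kl}\,\mathbf a(\psi_{kl})\ne\mathbf 0,$$

with arbitrary complex gains and real directions. Here $L$ counts all paths.

The lens is the unitary matrix $\mathbf U$ with rows $\mathbf a(\bar\psi_n)^H$, where $\bar\psi_n=(n-(N+1)/2)/N$ for $1\le n\le N$. The beamspace channel $\tilde{\mathbf H}$ has columns $\tilde{\mathbf h}_k=\mathbf U\mathbf h_k$.

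We measure distance in beamwidths: $d(\psi,\psi')=N\,\mathrm{dist}(\psi-\psi',\mathbb Z)$. A single path has the real response

$$[\mathbf U\mathbf a(\psi)]_n=\frac{\sin N\pi(\bar\psi_n-\psi)}{N\sin\pi(\bar\psi_n-\psi)},\qquad \big|[\mathbf U\mathbf a(\psi)]_n\big|\le\frac1{2d(\bar\psi_n,\psi)}. \tag{1}$$

### B. Selecting network and leakage

A network with $M$ RF chains is a matrix $\mathbf F\in\mathcal A^{N\times M}$, chosen with knowledge of the channel. We consider two families.

- *Real networks:* switches, $\mathcal A=\{0,1\}$; 1-bit phase shifters, $\mathcal A=\{\pm1\}$; and the network of [1] with its off state, $\mathcal A=\{0,\pm1\}$.
- *2-bit networks:* $\mathcal A=\{\pm1,\pm j\}$, with or without $0$.

A switch network may add many beams into one chain. Beam selection is the special case in which each column of $\mathbf F$ is a coordinate vector. Throughout,

$$\kappa=\begin{cases}2,&\text{for a real network with }L\ge2,\\ 1,&\text{otherwise.}\end{cases}$$

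The uplink receiver observes $\mathbf F^H(\tilde{\mathbf H}\mathbf s+\mathbf n)$, with $\mathbf n\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$. As in [1], the network is ideal and the noise enters before it. The observation is equivalent to $\mathbf P_{\mathbf F}(\tilde{\mathbf H}\mathbf s+\mathbf n)$. We therefore define the *leakage*

$$\varepsilon_k=\frac{\|(\mathbf I-\mathbf P_{\mathbf F})\tilde{\mathbf h}_k\|^2}{\|\tilde{\mathbf h}_k\|^2},\qquad \varepsilon_{\max}=\max_k\varepsilon_k,\qquad \bar\varepsilon=\frac1K\sum_k\varepsilon_k .$$

In the downlink, with power measured after the network, $\varepsilon_k$ is the fraction of beamforming gain lost by user $k$.

Leakage also controls the multiuser rates. Let user $k$ transmit with power $P_k$, and put $\rho_k=P_k\|\mathbf h_k\|^2/\sigma^2$.

**Lemma 1.** *If rates $(r_k)$ are achievable in the fully digital uplink, then the rates $\max\{0,\,r_k-\log(1+\rho_k\varepsilon_k)\}$ are achievable with the network $\mathbf F$.*

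*Proof:* For a set $\mathcal S$ of users, let $\mathbf W$ have columns $\sqrt{P_k}\,\tilde{\mathbf h}_k/\sigma$ for $k\in\mathcal S$. Put $\mathbf X=\mathbf W^H\mathbf P_{\mathbf F}\mathbf W$ and $\mathbf Y=\mathbf W^H(\mathbf I-\mathbf P_{\mathbf F})\mathbf W$. The two capacity regions bound the sum rate of $\mathcal S$ by $\log\det(\mathbf I+\mathbf X+\mathbf Y)$ and $\log\det(\mathbf I+\mathbf X)$, respectively.

Since $\mathbf X,\mathbf Y\succeq0$, the difference is at most $\log\det(\mathbf I+\mathbf Y)$. By Hadamard's inequality this is at most $\sum_{k\in\mathcal S}\log(1+\rho_k\varepsilon_k)$. Apply this to all sets of users whose reduced rates are positive. ∎

## III. Coded Selecting Network

### A. Structure of the beamspace channel

We need a decay estimate that remains valid when paths nearly cancel. Related separation-free concentration estimates appear in [14].

**Lemma 2.** *Let $\mathbf h$ be a unit-norm channel with directions $\psi_1,\dots,\psi_L$, and let $d_n=\min_l d(\bar\psi_n,\psi_l)$. If $d_n\ge24L^2$, then $|\tilde h(n)|\le4L/d_n$. Moreover, with $\Lambda=12L^2$,*

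$$\#\{n:|\tilde h(n)|\ge\tau\}\le\Lambda/\tau\qquad\text{for all }\tau>0. \tag{2}$$

*Proof:* See Appendix A. ∎

Fix $0<\delta\le1$. Round the real and imaginary parts of $\tilde{\mathbf h}/\delta$ toward zero, obtaining integer vectors $\mathbf a_R$ and $\mathbf a_I$. By (2),

$$\|\tilde{\mathbf h}-\delta(\mathbf a_R+j\mathbf a_I)\|^2\le2\sum_n\min\{|\tilde h(n)|,\delta\}^2\le2\int_0^\delta2\tau\,\frac{\Lambda}{\tau}\,d\tau=4\Lambda\delta, \tag{3}$$

$$\|\mathbf a_R\|_1+\|\mathbf a_I\|_1\le2\sum_{1\le i\le1/\delta}\frac{\Lambda}{i\delta}\le\frac{2\Lambda}{\delta}\Big(1+\ln\frac1\delta\Big). \tag{4}$$

So the beamspace channel is close to a multiple of an integer matrix of small total $\ell_1$ norm. It remains to realize the integer rows of this matrix with binary hardware.

### B. Coding across RF chains

The next lemma provides a fixed baseband matrix $\mathbf G$ for this purpose. Through $\mathbf G$, the on-off settings of one beam can deliver any short integer vector of weights to the $K$ users.

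**Lemma 3.** *Let $C_0=18000$, $\lambda=\lceil\log K\rceil$ and $0<\theta\le1$, and suppose that $\theta^3\sqrt K\ge C_0\lambda^{3/2}$. There is a matrix $\mathbf G\in\mathbb Z^{m\times K}$ with $m\le(1+\theta)K$ such that every $\mathbf u\in\mathbb Z^K$ with*

$$\|\mathbf u\|_1\le R:=\frac{\theta^3}{C_0}\sqrt{\frac K\lambda} \tag{5}$$

*equals $\mathbf G^T\mathbf f$ for some $\mathbf f\in\{0,1\}^m$. Both $\mathbf G$ and $\mathbf f$ can be found deterministically in time polynomial in $K$.*

*Proof:* Given a set of points and a family of subsets called lines, form a matrix with one column per point. It has a row $\mathbf e_x$ for each point $x$, and a row $-\sum_{x\in\ell}\mathbf e_x$ for each line $\ell$. For $x\in\ell$, the *recovery set* $\mathcal R(x,\ell)$ consists of the row of $\ell$ and the rows of the points of $\ell\setminus\{x\}$. Its rows sum to $-\mathbf e_x$. We combine three such matrices.

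*Parameters.* Put $t=3\lambda$. By Bertrand's postulate, choose a prime $q\in[6t/\theta,12t/\theta]$. Let $X=(\theta K/(12q^3))^{1/2}$. Since $q\le36\lambda/\theta$,

$$\theta X\ge\frac{\theta^3\sqrt K}{750\lambda^{3/2}}\ge24 .$$

Choose a prime $p\in[X/2,X]$, and put $D=\lfloor\theta p/6\rfloor$ and $w=\lceil K/(p^2q^3)\rceil$. Then $D\ge\theta X/24$, so $D\lambda\ge R$. Also $p^2q^3\le\theta K/12$.

*First matrix.* Let $\mathbf G_1$ come from the points of $\mathbb F_p^2$ and all lines in $D$ fixed directions. It has $p^2+Dp\le K$ rows. The $D$ recovery sets of any point are pairwise disjoint.

Given any list of at most $D\lambda$ points, with repetitions allowed, we can choose one recovery set per entry so that no row is used more than $t$ times. To see this, give each row the weight $2^c$, where $c$ is its current number of uses. Process the list in order, always taking the recovery set of least total weight. By disjointness, this set holds at most a fraction $1/D$ of the total weight. Each step therefore multiplies the total by at most $1+1/D$. The final total is at most $Ke^\lambda\le2^{t}$, which proves the claim.

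*Second matrix.* Let $\mathbf G_2$ come from the points of $\mathbb F_q^3$ and all lines in the directions $(1,s,s^2)$, $0\le s<t$, as in [11]. It has $q^3+tq^2$ rows. Any three of these directions are linearly independent, so the lines form no triangle.

Consequently a set $\mathcal R(y',\ell')$ meets at most one of the $t$ recovery sets of a point $y$. If $y\in\ell'$, it can meet only $\mathcal R(y,\ell')$. If $y\notin\ell'$, meeting two would create a triangle. Hence any list of at most $t$ points can be given pairwise disjoint recovery sets greedily.

*Third matrix.* Let $\mathbf G_3$ come from $w$ points and one line containing all of them. For each point $z$, both $\mathbf e_z$ and $-\mathbf e_z$ are sums of distinct rows.

*Composition.* Put $\mathbf G=\mathbf G_1\otimes\mathbf G_2\otimes\mathbf G_3$. It has $p^2q^3w\ge K$ columns. We pad $\mathbf u$ with zeros, and delete the surplus columns at the end. The number of rows is

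$$p^2q^3(w+1)\Big(1+\frac Dp\Big)\Big(1+\frac tq\Big)\le\Big(1+\frac\theta6\Big)^3K\le(1+\theta)K .$$

Write $\mathbf u=\sum_i s_i\,\mathbf e_{x_i}\otimes\mathbf e_{y_i}\otimes\mathbf e_{z_i}$, with $s_i=\pm1$ and at most $R$ terms. Make the following choices.

- Choose recovery sets $\mathcal X_i$ for the points $x_i$, using each row of $\mathbf G_1$ at most $t$ times.
- For each row $a$ of $\mathbf G_1$, at most $t$ indices $i$ have $a\in\mathcal X_i$. Choose pairwise disjoint recovery sets $\mathcal Y_{a,i}$ in $\mathbf G_2$ for their points $y_i$.
- Choose a set $\mathcal Z_i$ of rows of $\mathbf G_3$ with sum $s_i\mathbf e_{z_i}$.

The sets $\{(a,b,c):a\in\mathcal X_i,\ b\in\mathcal Y_{a,i},\ c\in\mathcal Z_i\}$ are pairwise disjoint. The rows of $\mathbf G$ in the $i$th set sum to $(-\mathbf e_{x_i})\otimes(-\mathbf e_{y_i})\otimes s_i\mathbf e_{z_i}$. Take $\mathbf f$ to be the indicator of their union. ∎

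### C. Network design

Lemma 3 handles every beam whose total weight is at most $R$. A beam shared by many strong paths can exceed this budget. By (4) there are few such beams, so each can be given its own RF chain.

> **Algorithm 1: Coded selecting network**
>
> **Input:** $\tilde{\mathbf H}$, $L$, the alphabet $\mathcal A$, and $\eta\in(0,1]$.
>
> 1. Put $\theta=\eta/3$. Take $\mathbf G$ and $R$ from Lemma 3, and put $\delta=4\Lambda\lambda/(\theta R)$.
> 2. Scale each column of $\tilde{\mathbf H}$ to unit norm. If $L=1$, remove its phase so that it is real.
> 3. Round the real and imaginary parts of $\tilde{\mathbf H}/\delta$ toward zero, obtaining $\mathbf A_R$ and $\mathbf A_I$.
> 4. Call beam $n$ *heavy* if row $n$ of $\mathbf A_R$ or $\mathbf A_I$ has $\ell_1$ norm above $R$. Let $\mathbf S$ have the columns $\mathbf e_n$ for heavy $n$.
> 5. Find binary matrices $\mathbf F_R,\mathbf F_I$ that vanish on heavy rows and satisfy $\mathbf F_R\mathbf G=\mathbf A_R$ and $\mathbf F_I\mathbf G=\mathbf A_I$ on all other rows.
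> 6. For a real network, put $\mathbf F_0=[\mathbf F_R,\mathbf S]$ if $L=1$, and $\mathbf F_0=[\mathbf F_R,\mathbf F_I,\mathbf S]$ if $L\ge2$. For a 2-bit network, put $\mathbf F_0=[\mathbf F_R+j\mathbf F_I,\mathbf S]$.
> 7. For $\mathcal A=\{\pm1\}$, replace each entry $x$ by $1-2x$. For a 2-bit network, replace it by $1-(1-j)x$. In these cases, also append an all-ones column.
>
> **Output:** the resulting matrix $\mathbf F$.

The maps in step 7 send $\{0,1\}$ to $\{1,-1\}$ and $\{0,1,j,1+j\}$ to $\{1,j,-j,-1\}$, respectively. Because of the all-ones column, the span of $\mathbf F$ contains that of $\mathbf F_0$.

### D. Performance analysis

**Theorem 1 (arbitrary directions).** *There is an absolute constant $C$ such that the following holds for each alphabet of Section II-B, all $N,K,L$, and all $0<\eta\le1$. Every channel with $L$ paths per user admits a network with*

$$M\le(1+\eta)\kappa K,\qquad \varepsilon_{\max}\le\frac{C\,L^4(\log K)^{3/2}}{\eta^4\sqrt K}. \tag{6}$$

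*Proof:* With the parameters of Algorithm 1,

$$4\Lambda\delta=\frac{16C_0\Lambda^2\lambda^{3/2}}{\theta^4\sqrt K},$$

which is at most the bound in (6) for a suitable $C$. If $4\Lambda\delta\ge1$, any one-column network suffices. Otherwise Lemma 3 applies, $1/K\le\delta\le1$, and $\theta K\ge1$.

By (4) and $1+\ln K\le2\lambda$, the entries of $\mathbf A_R$ and $\mathbf A_I$ have total absolute value at most $4K\Lambda\lambda/\delta=\theta KR$. So at most $\theta K$ beams are heavy, and

$$M\le\kappa(1+\theta)K+\theta K+1\le(1+\eta)\kappa K .$$

The span of $\mathbf F$ contains column $k$ of $\delta(\mathbf F_R+j\mathbf F_I)\mathbf G$, as well as every vector supported on the heavy beams. It therefore contains the vector that equals $\tilde{\mathbf h}_k$ on the heavy beams and its rounded version elsewhere. By (3), $\varepsilon_k\le4\Lambda\delta$. ∎

When the users are separated, more chains give a larger exponent.

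**Theorem 2 (separated users).** *Fix an alphabet of Section II-B, $L$, and $\alpha>\kappa$. Suppose that paths of different users are at least $K^{\alpha/(2\kappa)}$ beamwidths apart. Then there is a network with $M\le\alpha K$ and*

$$\varepsilon_{\max}\le K^{-\alpha/(2\kappa)+o(1)},$$

*where $o(1)\to0$ as $K\to\infty$, uniformly in $N$ and in the channel.*

*Proof:* Fix integers $g'>g\ge1$ and $\theta\in(0,1]$ with $(1+\theta)g'/g<\alpha/\kappa$. Put $\omega=(\sqrt K/\log K)^{1/g}$. We first represent $g$ large integers by $g'$ smaller ones.

For large $K$, choose distinct primes $p_{ik}\in[\omega/2,\omega]$ for $1\le i\le g'-g$ and $1\le k\le g$. Put $Q_k=\prod_ip_{ik}$. Define $\mathbf v_i\in\mathbb Z^g$ by requiring its $k$th entry to lie in $[0,Q_k)$, to be $1$ modulo $p_{ik}$, and to be $0$ modulo $p_{i'k}$ for $i'\ne i$.

Let $\mathbf u\in\mathbb Z^g$ satisfy $\|\mathbf u\|_\infty\le\omega^{g'}$. By the Chinese remainder theorem, there are integers $c_i\in[0,\omega^g)$ with $c_i\equiv u_k\pmod{p_{ik}}$ for all $k$. Then

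$$\mathbf u=\sum_ic_i\mathbf v_i+\sum_kc'_kQ_k\mathbf e_k,\qquad c'_k\in\mathbb Z,\quad |c'_k|\le(2^{g'-g}+g'-g)\,\omega^g .$$

Thus $\mathbf u$ is an integer combination of $g'$ fixed vectors, with coefficients of $\ell_1$ norm $O(\sqrt K/\log K)$.

Split the users into $\lceil K/g\rceil$ groups of at most $g$. Apply Lemma 3 in dimension $g'\lceil K/g\rceil$, with one coordinate for each fixed vector of each group. For large $K$, its radius exceeds the $\ell_1$ norm just obtained. Composing the two representations gives an integer matrix $\mathbf G'$ with at most $(1+\theta)g'\lceil K/g\rceil$ rows. Every vector $u\mathbf e_k\in\mathbb Z^K$ with $|u|\le\omega^{g'}$ is a sum of distinct rows of $\mathbf G'$.

Now round the normalized channel with $\delta=\omega^{-g'}$. By Lemma 2, a nonzero rounded entry of a user lies within $\max\{24L^2,4L/\delta\}$ beamwidths of one of its paths. For large $K$, this is less than half the assumed separation. Each row of $\mathbf A_R$ and $\mathbf A_I$ therefore has at most one nonzero entry, of size at most $\omega^{g'}$.

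Run steps 5–7 of Algorithm 1 with $\mathbf G'$ and no heavy beams. For large $K$ this uses at most $\alpha K$ chains, and (3) gives $\varepsilon_{\max}\le4\Lambda\delta=K^{-g'/(2g)+o(1)}$. Finally, $g'/g$ can be taken arbitrarily close to $\alpha/\kappa$. ∎

The converse applies to every network, whatever its design.

**Theorem 3 (converse).** *Fix an alphabet of Section II-B, $L$, and $\alpha_0>0$. For all $K\ge2$ and $N\ge2K$, there is a channel with $\kappa$ paths per user, any two of its paths at least $\lfloor N/(\kappa K)\rfloor$ beamwidths apart, with the following property. Every network with $M\le\alpha K$, where $\alpha\le\alpha_0$, satisfies*

$$\bar\varepsilon\ge1-\frac\alpha\kappa\qquad\text{and}\qquad\bar\varepsilon+\frac KN\ge\frac{c\,K^{-\alpha/(2\kappa)}}{(\log K)^{21}}, \tag{7}$$

*where $c>0$ depends only on $\alpha_0$.*

*Proof:* See Appendix B. ∎

Let $E(K,M)$ be the supremum, over $N$ and over all channels with $L$ paths per user, of the least $\bar\varepsilon$ attainable with at most $M$ chains.

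**Corollary 1.** *Fix $L$ and an alphabet of Section II-B, and let $K\to\infty$.*

*(i) For every $\alpha>0$, $E(K,\alpha K)\to\max\{0,1-\alpha/\kappa\}$.*

*(ii) $E\big(K,(1+1/\log K)\kappa K\big)$ equals $K^{-1/2}$ up to powers of $\log K$.*

*(iii) $E(K,\kappa K)\le K^{-1/10+o(1)}$.*

*(iv) For $\alpha>\kappa$, with the supremum restricted to the channels of Theorem 2, $E(K,\alpha K)=K^{-\alpha/(2\kappa)+o(1)}$.*

*Proof:* The lower bounds follow from Theorem 3 with $N$ large. The upper bound in (ii) is Theorem 1 with $\eta=1/\log K$, and that in (iv) is Theorem 2. Part (ii) also gives (i) for $\alpha>\kappa$.

For $\alpha\le\kappa$, apply Theorem 1 with $\eta=K^{-1/10}$ to $\lfloor\alpha K/((1+\eta)\kappa)\rfloor$ of the users, and bound the leakage of the others by 1. This gives $\bar\varepsilon\le1-\alpha/\kappa+K^{-1/10+o(1)}$, which completes (i) and proves (iii). ∎

Suppose now that the SNRs $\rho_k$ are bounded. By Theorem 1 and Lemma 1, $(\kappa+o(1))K$ chains attain the fully digital uplink region within $K^{-1/2+o(1)}$ bits for every user. By (iii) and Jensen's inequality, the sum-capacity loss per user vanishes even with exactly $\kappa K$ chains. For $\kappa=1$, this is the setting $N_{\rm RF}=K$ of [1].

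### E. Complexity and estimated channels

Algorithm 1 is deterministic and uses $N\cdot\mathrm{poly}(K)$ arithmetic and rounding operations. The matrix $\mathbf G$ does not depend on the channel, and the path directions are never needed.

The algorithm can also be run on sparse channel estimates, such as those produced in [1]. A unit vector with $s$ nonzero entries has at most $\min\{s,\tau^{-2}\}\le\sqrt s/\tau$ entries of size at least $\tau$. So (2) holds with $\Lambda=\sqrt s$, and (6) holds for the estimates with $L^4$ replaced by $s$. For complex estimates on a real network, take $\kappa=2$.

If an estimate has relative error $\nu$ in norm and leakage $\hat\varepsilon$, the triangle inequality bounds the true leakage by $\big(\nu+(1+\nu)\sqrt{\hat\varepsilon}\big)^2$.

## IV. Comparison with Other Architectures

**Proposition 1.** *Consider single-path users.*

*(a) Lens with beam selection. If $M\ge K$ and $N\ge3M$, there is a channel on which every selection of $M$ beams has $\bar\varepsilon\ge K/(60M)$.*

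*(b) Network without a lens. Replace $\mathbf U$ by $\mathbf I$, and let $\mathcal A\subset\mathbb C$ be any finite alphabet. Fix $K$, $M$, and directions such that $1,\psi_1,\dots,\psi_K$ are rationally independent, as is the case for almost all directions. Then*

$$\liminf_{N\to\infty}\ \min_{\mathbf F\in\mathcal A^{N\times M}}\bar\varepsilon\ \ge\ \tfrac15\,|\mathcal A|^{-2M/K}.$$

*Proof:* (a) Use the single-path channel of Appendix B, and put $i_0=\lceil2M/K\rceil\le3M/K$. The beams labelled $(r,i)$ there, with $i\le i_0$, are distinct, and there are $Ki_0\ge2M$ of them. Each carries power at least $(\pi i_0)^{-2}$, and at least half are not selected. Hence $\bar\varepsilon\ge1/(2\pi^2i_0)\ge K/(60M)$.

(b) Rescale the columns of the channel so that its rows are $\mathbf z_t=(e^{-j2\pi t\psi_k})_k$. Its projection onto the span of $\mathbf F$ has the form $\mathbf F\mathbf B$, whose rows lie in a set $\mathcal C$ of at most $|\mathcal A|^M$ points. Therefore

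$$\bar\varepsilon\ge\frac1{NK}\sum_{t=0}^{N-1}\min_{\mathbf c\in\mathcal C}\|\mathbf z_t-\mathbf c\|^2 .$$

Projecting $\mathcal C$ onto the closed unit polydisc does not increase the right side. The functions being averaged are then uniformly bounded and uniformly Lipschitz. By Weyl's equidistribution theorem, the right side converges, uniformly in $\mathcal C$, to its mean $\mu$ for $\mathbf z=(e^{j2\pi\vartheta_k})_k$ with $\boldsymbol\vartheta$ uniform on $(\mathbb R/\mathbb Z)^K$.

Let $\mathbf c$ be the point of $\mathcal C$ nearest to $\mathbf z$, and let $e^{j2\pi\hat\vartheta_k}$ be a point of the unit circle nearest to $c_k$. Then

$$4\,\mathrm{dist}(\vartheta_k,\hat\vartheta_k)\le|z_k-e^{j2\pi\hat\vartheta_k}|\le2|z_k-c_k| .$$

The differential entropy of $\boldsymbol\vartheta$ is zero. The Gaussian bound on its conditional differential entropy gives

$$M\log|\mathcal A|\ge\mathsf I(\boldsymbol\vartheta;\mathbf c)\ge-\frac K2\log\frac{2\pi e\,\mu}{4}.$$

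So $\mu\ge\frac2{\pi e}|\mathcal A|^{-2M/K}$, and $2/(\pi e)>1/5$. ∎

For widely separated single-path users and a large array, the worst-case costs of a small leakage $\varepsilon$ compare as follows.

| Architecture | RF chains per user |
|---|---|
| Lens with beam selection | $\Omega(1/\varepsilon)$ |
| Fixed-resolution network, no lens | $\Omega(\log(1/\varepsilon))$ |
| Lens with 1-bit or switch network, $\varepsilon=K^{-\zeta}$ with $\zeta>0$ fixed | $\max\{1,2\zeta\}+o(1)$ |

The constants in Theorem 1 make its bound informative only far beyond practical values of $K$. The mechanism, however, already appears with one extra chain. Take $\mathcal A=\{0,\pm1\}$ and $M=K+1$, and add the extra chain to each of the others in baseband. Connect a beam with weight $+1$ to chain $k$ and to the extra chain, and with weight $-1$ to all other chains. This beam reaches user $k$ with weight 2 and every other user with weight 0. One shared chain thus gives all users the weights $0,\pm1,\pm2$.

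For example, let each user be one third of a beamwidth off the grid. In the limit of wide separation, its beam amplitudes are $\frac{3\sqrt3}{2\pi}(1,\frac12,\frac14,\frac15,\dots)$. The strongest beam holds $68.4\%$ of the power, and the best single column over $\{0,\pm1\}$ collects $76.9\%$. With the shared chain, weights of magnitudes $(2,1,1)$ collect $86.2\%$ for every user simultaneously.

## V. Conclusions

For many users with a fixed number of paths each, an ideal 1-bit or switch network behind a lens is asymptotically lossless. It needs asymptotically one RF chain per single-path user, and two per multipath user in the worst case. With 2-bit phase shifters, one suffices in both cases. The optimal worst-case leakage exponent is $1/2$ just above these thresholds, and $\alpha/(2\kappa)$ for separated users with $\alpha>\kappa$ chains each.

Several questions remain open. With exactly $\kappa K$ chains, our bounds place the exponent only between $1/10$ and $1/2$. We do not know whether Theorem 2 needs its separation assumption, or whether Proposition 1(b) holds for $N$ polynomial in $K$. Finally, the code relies on cancellation in baseband, so phase errors, insertion loss and noise added after the network require a separate analysis.

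## Appendix A: Proof of Lemma 2

We use the following known fact, often called Halász's lemma (see [15] and [16, Ch. 5]). For every $m\ge1$, there is a polynomial $Q$ of degree at most $m$ with $Q(0)=1$, $Q(1)=0$ and $|Q(z)|\le e^{2/m}$ on $|z|=1$.

Put $z_l=e^{-j2\pi\psi_l}$. After merging paths, we may assume that these points are distinct. Suppose that $d_n\ge24L^2$. Since $d_n\le N/2$, we have $N\ge48L^2$.

Let $\mathcal W$ be the space of sequences $g_t=\sum_lc_lz_l^t$, $t\in\mathbb Z$, with the norm $\|g\|^2=\sum_{t=0}^{N-1}|g_t|^2$. The channel $\mathbf h$ is a unit vector $h\in\mathcal W$.

*Values at the ends of the array.* Take $m=\lfloor(N-1)/L\rfloor\ge N/(2L)$, and write

$$\prod_lQ(z/z_l)=1+\sum_{t=1}^{N-1}p_tz^t .$$

By Parseval's identity, $\sum_t|p_t|^2\le e^{8L^2/N}-1\le\gamma:=16L^2/N$. This polynomial vanishes at every $z_l$, and $|z_l|=1$. So every $g\in\mathcal W$ satisfies $g_0=-\sum_tp_tg_t$ and $g_N=-\sum_t\bar p_tg_{N-t}$. Hence

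$$|g_0|^2\le\gamma\|g\|^2,\qquad|g_N|^2\le\gamma\|g\|^2. \tag{8}$$

*The shift is nearly diagonal.* Define $T$ on $\mathcal W$ by $(Tg)_t=g_{t+1}$. Since $\|Tg\|^2-\|g\|^2=|g_N|^2-|g_0|^2$, (8) gives

$$T^HT-I=uu^H-vv^H,\qquad\|u\|^2,\|v\|^2\le\gamma .$$

In a Schur basis, $T=Z+V$, with $Z=\mathrm{diag}(z_l)$ and $V$ strictly upper triangular. Taking traces gives $\|V\|_F^2\le\gamma$. Furthermore,

$$Z^HV+V^HZ=uu^H-vv^H-V^HV .$$

The left side has Frobenius norm $\sqrt2\,\|V\|_F$, and the right side has Frobenius norm at most $3\gamma$. Thus $\|V\|\le3\gamma$.

*Decay.* Put $z=e^{-j2\pi\bar\psi_n}$. Then $|z-z_l|\ge4d_n/N$ for all $l$, while $3\gamma\le2d_n/N$. Hence $g=(T-zI)^{-1}h$ exists and satisfies $\|g\|\le N/(2d_n)$. The Fourier sum telescopes:

$$|\tilde h(n)|=\frac1{\sqrt N}\Big|\sum_{t=0}^{N-1}(g_{t+1}-zg_t)z^{-t-1}\Big|=\frac{|g_Nz^{-N}-g_0|}{\sqrt N}\le\frac{2\sqrt\gamma}{\sqrt N}\cdot\frac N{2d_n}=\frac{4L}{d_n}.$$

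*Counting.* If $\tau\le1/(6L)$, every entry of size at least $\tau$ has $d_n\le\max\{24L^2,4L/\tau\}=4L/\tau$. There are at most $L(8L/\tau+1)\le12L^2/\tau$ such beams. If $\tau>1/(6L)$, the unit norm bounds the count by $\tau^{-2}\le6L/\tau$. ∎

## Appendix B: Proof of Theorem 3

We first prove a lemma on matrices over $\{0,\pm1\}$. It uses the standard maximum-entropy bound [17]: an integer-valued random variable with second moment at most $S$ has entropy at most

$$\tfrac12\log\big(2\pi e(S+\tfrac1{12})\big)\le\tfrac12\log(1+S)+3. \tag{9}$$

**Lemma 4.** *Let $b\ge3$ be an integer. Suppose that real numbers $v_i$, $1\le i<2^b$, satisfy*

$$|v_i|\le\frac1i,\qquad|v_i-v_{i'}|\ge\frac{|i-i'|}{4\max\{i,i'\}^2}. \tag{10}$$

*Let $\mathbf B\in\mathbb R^{M'\times K'}$, and let $\mathbf f_{r,i}\in\{0,\pm1\}^{M'}$ for $1\le r\le K'$ and $1\le i<2^b$. If*

$$\sum_{r,i}\|\mathbf B^T\mathbf f_{r,i}-v_i\mathbf e_r\|^2\le2^{-b}K', \tag{11}$$

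*then, with $J_b=2\log b+2$,*

$$b\le2+10J_b+\frac{M'}{K'}\Big(\frac12\log(1+K'J_b)+3\Big). \tag{12}$$

*Proof:* Put $b_1=1$ and $b_{s+1}=\min\{2b_s,\lfloor(b_s+b)/2\rfloor\}$. This sequence increases strictly until it reaches $b_J=b-1$. Each step either doubles $b_s$ or halves the gap $b-b_s$, rounding up. Thus $J\le J_b$. With $n_s=2^{b_s}$, we have for $s<J$

$$2n_s\le n_{s+1}\le n_s^2,\qquad 2^{-b}/n_s\le n_{s+1}^{-2}. \tag{13}$$

For $s<J$ and $r\le K'$, let $I_{s,r}$ be uniform on $\{n_s,\dots,2n_s-1\}$ and let $\xi_{s,r}$ be a uniform sign, all independent. Put

$$\mathbf y=\sum_{s<J}\sum_r\xi_{s,r}\,\mathbf f_{r,I_{s,r}}\in\mathbb Z^{M'} .$$

Each coordinate has second moment at most $K'J$. By (9),

$$\mathsf H(\mathbf y)\le M'\big(\tfrac12\log(1+K'J)+3\big). \tag{14}$$

For a lower bound, we estimate the indices one scale at a time. Given $\mathbf y$, all the signs, and the indices at scales below $s$, we can compute

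$$\mathbf z=\sum_{s'\ge s}\sum_r\xi_{s',r}\mathbf B^T\mathbf f_{r,I_{s',r}}=\sum_r\xi_{s,r}v_{I_{s,r}}\mathbf e_r+\mathbf w,$$

where the last equality defines $\mathbf w$. The independent signs eliminate all cross terms in $\mathbb E\|\mathbf w\|^2$. By (10), (11) and (13),

$$\mathbb E\|\mathbf w\|^2\le\sum_{s'\ge s}\frac{2\cdot2^{-b}K'}{n_{s'}}+\sum_{s'>s}\frac{2K'}{n_{s'}^2}\le\frac{7K'}{n_{s+1}^2}.$$

Let $\hat I_r\in\{n_s,\dots,2n_s-1\}$ minimize $|v_{\hat I_r}-\xi_{s,r}z_r|$. Then $|v_{\hat I_r}-v_{I_{s,r}}|\le2|w_r|$, so (10) gives $|\hat I_r-I_{s,r}|\le32n_s^2|w_r|$. The second moments of these errors, averaged over $r$, are at most $7168\,(n_s^2/n_{s+1})^2$.

Write $I_s=(I_{s,r})_r$. Since $n_s^2/n_{s+1}\ge1$, (9) and Jensen's inequality give

$$\mathsf H(I_s\mid\mathbf y,\xi,I_{<s})\le\sum_r\mathsf H(I_{s,r}-\hat I_r)\le K'(2b_s-b_{s+1}+10).$$

On the other hand, $\mathsf H(I_s\mid\xi,I_{<s})=K'b_s$. By the chain rule,

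$$\mathsf H(\mathbf y)\ge\sum_{s<J}\mathsf I(I_s;\mathbf y\mid\xi,I_{<s})\ge K'\sum_{s<J}(b_{s+1}-b_s-10)\ge K'(b-2-10J).$$

Together with (14), this proves (12). ∎

We now prove Theorem 3.

*The channel.* Put $\Delta=\lfloor N/(\kappa K)\rfloor$. For $1\le r\le\kappa K$, let

$$\phi_r=\bar\psi_{(r-1)\Delta+1}-\frac1{2N},\qquad\mathbf x_r=\mathbf U\mathbf a(\phi_r).$$

These vectors are real. They are orthonormal because their directions differ by nonzero whole numbers of beamwidths. Let $\mathbf X$ have these columns. Take $\tilde{\mathbf h}_k=\mathbf x_k$ if $\kappa=1$, and $\tilde{\mathbf h}_k=(\mathbf x_{2k-1}+j\mathbf x_{2k})/\sqrt2$ if $\kappa=2$.

When $\kappa=2$, the projector $\mathbf P_{\mathbf F}$ is real. In both cases, therefore,

$$\|(\mathbf I-\mathbf P_{\mathbf F})\mathbf X\|_F^2=\kappa K\bar\varepsilon .$$

Since $\|\mathbf P_{\mathbf F}\mathbf X\|_F^2\le M$, the first bound in (7) follows.

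*Reduction to real matrices.* Write $\mathbf P_{\mathbf F}\mathbf X=\mathbf F\mathbf B$. For a real network, take $\mathbf B$ real, and put $K'=\kappa K$ and $M'=M$. For a 2-bit network, replace each of $\mathbf X,\mathbf F,\mathbf B$ by its real form

$$\mathbf W\mapsto\begin{bmatrix}\mathrm{Re}\,\mathbf W&-\mathrm{Im}\,\mathbf W\\ \mathrm{Im}\,\mathbf W&\mathrm{Re}\,\mathbf W\end{bmatrix},$$

and put $K'=2K$ and $M'=2M$. Then $\mathbf X$ consists of two diagonal copies of the original matrix, and the labelling below is applied to each copy.

In either case $\mathbf F$ has entries in $\{0,\pm1\}$, and

$$\|\mathbf X-\mathbf F\mathbf B\|_F^2=K'\bar\varepsilon,\qquad M'/K'\le\alpha/\kappa .$$

*The leakage pattern.* Label beam $(r-1)\Delta+i$ by $(r,i)$, for $1\le i\le\Delta$. By (1), the entry of $\mathbf x_r$ at this beam is $\pm v_i$, where

$$v_i=v(i-\tfrac12),\qquad v(x)=\frac1{N\sin(\pi x/N)} .$$

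Let $\mathbf f_{r,i}$ be the corresponding row of $\mathbf F$, multiplied by this sign.

For $i\le\Delta/2$, beam $(r,i)$ is at least $\Delta/2$ beamwidths from every other path. By (1), the power of a path on all beams at distance at least $\Delta/2$ from it is at most $\frac12\sum_{n\ge0}(\Delta/2+n)^{-2}\le3/\Delta$. Hence

$$\sum_r\sum_{i\le\Delta/2}\|\mathbf B^T\mathbf f_{r,i}-v_i\mathbf e_r\|^2\le K'\varepsilon',\qquad\varepsilon':=2\bar\varepsilon+\frac6\Delta\le24\Big(\bar\varepsilon+\frac KN\Big).$$

*Conclusion.* If $\varepsilon'>1/8$, the second bound in (7) is immediate. Otherwise put $b=\lfloor\log(1/\varepsilon')\rfloor\ge3$. Then $2^b\le\Delta/6\le N/6$, and (11) holds. For $0<x\le N/6$,

$$v(x)\le\frac1{2x},\qquad-v'(x)=\frac{\pi\cos(\pi x/N)}{N^2\sin^2(\pi x/N)}\ge\frac1{4x^2},$$

so (10) holds too, and Lemma 4 applies.

Inequality (12) first gives $b=O(\log K)$. Exponentiating it then gives

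$$\frac1{\varepsilon'}\le2^{b+1}=O\big(b^{20}(KJ_b)^{\alpha/(2\kappa)}\big)=O\big(K^{\alpha/(2\kappa)}(\log K)^{21}\big),$$

with constants depending only on $\alpha_0$. This proves (7). ∎
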